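# THE OPTIMAL RUNNING-TIME TAIL OF STOCHASTIC BINARY SEARCH WITH INDEPENDENT TESTS OF EQUAL ERROR PROBABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vázquez-Abad and Fenn (2016) add backtracking to a binary search whose tests err independently with probability $\alpha$, and obtain an error of order $\alpha^2$. They leave open the tradeoff between accuracy and computation time. For this noise model and any prescribed error $\delta$, we determine how small the probability of running past a deadline $t$ can be. The upper and lower bounds agree within a factor $\exp O(t^{2/3}\ln t)$, up to a short window of deadlines after which overruns can be avoided altogether. The tolerance must leave at least three distinguishable answers, and the constants depend on the noise level but not on $\delta$ or the search range. One rule for choosing test points attains the bound for all deadlines, all $\delta$, and all $\alpha<1/2$ above a given positive floor. Only the stopping rule uses $\alpha$ and $\delta$.

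## 1 INTRODUCTION

We study here the time needed to find the smallest resource level that satisfies a constraint, when feasibility can only be checked by a fallible test. The question comes from Vázquez-Abad and Fenn (2016), where the resource is the size of a bus fleet and every test is a long simulation. Their Lemma 1 concerns a range of $2^\zeta$ levels and a tolerance of $2^{\tau-1}$, and its proof bounds the probability of a wrong selection by $O(\alpha^2)$. They observe that a search may backtrack many times, and they propose the balance between correct selection and computation time for future work.

The difficulty is that a reliable search has a random length. The best mean length is known to leading order, but a planner with a deadline needs the probability of an overrun. Moreover, different deadlines seem to call for different searches. A short deadline favors confirming the leading candidate, while a long one favors guarding against the many candidates that now look unlikely. We show that, on the exponential scale, one search serves all deadlines.

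Section 2 gives the model and the result, and compares them with earlier work. Section 3 constructs the search and Section 4 proves the matching lower bound. A numerical example is in Section 5.

## 2 BINARY SEARCH UNDER A DEADLINE

Let $f$ be decreasing on $\{0,\ldots,M\}$ with $f(0)>c\ge f(M)$, and let $b^*=\min\{b:f(b)\le c\}$. An answer is correct if it is within an integer tolerance $w\ge0$ of $b^*$. The setting above has $M=2^\zeta$ and $w=2^{\tau-1}$.

A procedure chooses test points adaptively, possibly at random, and answers after $N$ tests. It is *$\delta$-correct* if, for every $b^*$, it gives a wrong answer with probability at most $\delta$.

**Assumptions.**

(A). A test at $b\in\{0,\ldots,M\}$ reports whether $f(b)\le c$. Each report, including a repeated one, is wrong with probability $\alpha$, independently of the past.

(B). $\alpha_0\le\alpha<1/2$ for a known $\alpha_0>0$.

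(C). $n=\lceil M/(2w+1)\rceil\ge3$.

REMARK. The problem is equivalent to finding exactly one of $n$ ordered cells. In one direction, divide the range into blocks of $2w+1$ levels, test only at block boundaries, and return the center of the selected block, truncated to the range. In the other, restrict $b^*$ to the $n$ values $1+(i-1)(2w+1)$, since no answer is correct for two of them. From now on the target is a cell $i^*\in\{1,\ldots,n\}$, and a test at $k\in\{0,\ldots,n\}$ asks whether $i^*\le k$.

Put
$$\ell=\tfrac12\ln\frac{1-\alpha}{\alpha},\qquad L=\ln\frac1\delta .$$
For $\lambda\in[1/3,1]$ define $E(\lambda)$ and $\rho(\lambda)\ge0$ by
$$E(\lambda)=\ln\frac{\cosh\ell}{\cosh\lambda\ell},\qquad (1+\rho)\ln\cosh\frac{\ell}{1+\rho}=\ln\cosh\lambda\ell. \tag{1}$$
The left side of the second equation decreases strictly from $\ln\cosh\ell$ to $0$ as $\rho$ grows. Hence $\rho(\lambda)$ is well defined and continuous, and $E(1)=\rho(1)=0$. The tail exponent is
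$$X(t)=\max_{1/3\le\lambda\le1}\frac{tE(\lambda)-\rho(\lambda)\ln n-(1-\lambda)L}{\lambda}. \tag{2}$$

**Theorem 1** Assume (A)–(C). There is a randomized rule for choosing test points that depends only on $n$ and $\alpha_0$, and there is a constant $K=K(\alpha,\alpha_0)$, such that the following holds for every $\delta\in(0,1)$, with $r(t)=Kt^{2/3}\ln(2t)$.

(i) With a stopping time $N$ that uses $\alpha$ and $\delta$, the rule is $\delta$-correct. For every target and every $t\ge1$,
$$\mathbb P(N>t)\le e^{-X(t)+r(t)} .$$
Moreover, $N\le t$ surely if $X(t)\ge L+r(t)$.

(ii) Every $\delta$-correct procedure, even one designed for the given $\alpha$ and $t$, satisfies
$$\max_{i^*}\mathbb P(N>t)\ge e^{-X(t)-r(t)}\qquad\text{whenever }t\ge1\text{ and }X(t)\le L-r(t).$$

The search can also be interrupted at any moment, with no knowledge of $\alpha$ beyond (B).

**Corollary 1** Assume (A)–(C) and let $Y(t)=\max_{1/3\le\lambda\le1}\{tE(\lambda)-\rho(\lambda)\ln n\}$. The rule of Theorem 1 maintains a current guess that does not use $\alpha$. For every target and every $t\ge1$, the guess after $t$ tests is wrong with probability at most $e^{-Y(t)+r(t)}$. Every procedure that always answers within $t$ tests has error at least $e^{-Y(t)-r(t)}$ for some target.

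Much is known beyond the $O(\alpha^2)$ bound. Feige, Raghavan, Peleg, and Upfal (1994) reach error $\delta$ with $O(\ln(n/\delta))$ tests. Burnashev and Zigangirov (1974, 1975) study error exponents for a discrete form of the bisection method of Horstein (1963). For known $\alpha$, their results include the error bound $n(1/2+\sqrt{\alpha(1-\alpha)})^t$, which is the term $\rho=1$ of $Y(t)$.

Write $I(u)=u\tanh u-\ln\cosh u$, so that $I(\ell)$ is the Shannon capacity of one test. Dereniowski, Łukasiewicz, and Uznański (2021) use at most $(\ln n+O(\sqrt{L\ln n}+L))/I(\ell)$ tests. Gretta and Price (2023) obtain the capacity constant in the more general monotone model of Karp and Kleinberg (2007). Gu and Xu (2023) find the optimal mean number of tests, which for small $\delta$ is, to leading order,
$$\frac{\ln n}{I(\ell)}+\frac{L}{\ell\tanh\ell}. \tag{3}$$
The numerator of (2) is a concave function of $E$ that vanishes at $E=0$. Its derivative there shows that $X(t)>0$ exactly when $t$ exceeds (3). Theorem 1 thus describes the large deviations beyond the known mean.

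The closest work on the tradeoff itself concerns feedback codes, where arbitrary questions are allowed and an overrun is called an erasure. Nakiboğlu and Zheng (2012) give inner and outer bounds for the pair of error and erasure exponents. Without erasures, the converse in Corollary 1 is the classical straight-line bound (Berlekamp 1964; Shannon, Gallager, and Berlekamp 1967), and $E(1/3)$ is Berlekamp's zero-rate exponent (see also Burnashev 2022). Zigangirov (1970) and Burnashev (1988) give achievable exponents, and Zong (2026) characterizes the fixed-length feedback exponent of a known finite channel. Shayevitz and Feder (2009) attain capacity without knowing the noise level.

We know of no earlier matching bounds for the overrun probability of binary search, and of no rule previously shown to attain the optimal exponents for all deadlines and noise levels together.

## 3 ONE SEARCH FOR ALL DEADLINES

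In this section, constants and $O(\cdot)$ terms depend only on $\alpha_0$. Sections 3.1 and 3.2 apply to any number $n\ge2$ of cells.

Let $\sigma^k_i=1$ if $i\le k$, and $\sigma_i^k=-1$ otherwise. A test at $k$ returns $y\in\{-1,1\}$, and the correct report is $\sigma^k_{i^*}$. We keep a score vector $x\in\mathbb Z^n$, initially zero, and add $y\sigma^k$ to it after each test. For a deterministic rule and target $i$, a sequence of $t$ reports has probability
$$2^{-t}e^{\ell x_i}/\cosh^t\ell . \tag{4}$$

The construction draws on three existing ideas. Zigangirov (1970) bisects a power of the posterior. Dereniowski, Łukasiewicz, and Uznański (2021) treat the heaviest candidate separately. Online learning stabilizes weights with a convex penalty (Shalev-Shwartz 2012). Here we mix over all the tuning parameters, and we use a penalty that holds the balance of weights steady next to every heavy cell.

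### 3.1 The Potential

Let $\ell_0$ be the value of $\ell$ at $\alpha_0$, and set
$$s_0=\inf_{0<\ell\le\ell_0}2\ell^{-2}\ln\cosh(\ell/3)>0 .$$
Since $\ln\cosh u\le u^2/2$, equation (1) gives $1/(1+\rho(\lambda))\ge s_0$.

For a point $\gamma=(\ell_\gamma,\lambda_\gamma,s_\gamma)$ of the box $[0,\ell_0]\times[1/3,1]\times[s_0,1]$, define
$$d_\gamma=\max\{\ln\cosh(\lambda_\gamma\ell_\gamma),\ s_\gamma^{-1}\ln\cosh(s_\gamma\ell_\gamma)\}\in[0,\ell_0].$$
This is a Lipschitz function of $\gamma$.

Define a distribution $q$ on the box as follows. Choose an integer $p\ge1$ with probability $2^{-p}$, divide each side into $2^p$ equal parts, and choose a vertex of this grid uniformly. Let $\Gamma$ be the countable set of all these vertices.

Let $\mu$ be a probability distribution on $\Gamma\times\{1,\ldots,n\}$, with marginal $\theta$ on $\Gamma$ and conditional distributions $\pi^\gamma$ on the cells. We use the following linear functions of $\mu$:
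$$z_i=\sum_\gamma\ell_\gamma\mu_{\gamma,i},\qquad m_k=z\cdot\sigma^k,\qquad \Lambda=\sum_\gamma\theta_\gamma\lambda_\gamma\ell_\gamma,\qquad d=\sum_\gamma\theta_\gamma d_\gamma .$$
Thus $z_i$ is the weight of cell $i$, and $m_k\in[-\ell_0,\ell_0]$ is the imbalance of the test at $k$. The bound $\lambda_\gamma\ge1/3$ and Jensen's inequality give
$$\sum_i z_i\le3\Lambda,\qquad \ln\cosh\Lambda\le d. \tag{5}$$

With $C=1+\ell_0^2$, let
$$g(a,m)=\frac{a^2}{C-m^2},\qquad G(\mu)=\sum_{i=1}^n\big[g(z_i,m_{i-1})+g(z_i,m_i)\big]\in[0,2\ell_0^2].$$
For $|m|,|m'|\le\ell_0$ put $\phi=C-m^2$ and $\phi'=C-m'^2$. Then $a'^2/\phi'\ge2aa'/\phi-a^2\phi'/\phi^2$, and $\phi'=\phi-2m(m'-m)-(m'-m)^2$. Substituting, we obtain
$$g(a',m')\ge g(a,m)+\nabla g(a,m)\cdot(a'-a,m'-m)+\frac{a^2(m'-m)^2}{C^2}. \tag{6}$$
In particular, $G$ is convex.

Write $\mathrm{KL}$ for relative entropy and $\mathrm{unif}$ for the uniform distribution on the cells. With $\kappa_t=(t+1)^{2/3}$, define
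$$\Phi_t(\mu;x)=z\cdot x-td-\sum_\gamma\frac{\theta_\gamma}{s_\gamma}\mathrm{KL}(\pi^\gamma\|\mathrm{unif})-\kappa_t\big[\mathrm{KL}(\theta\|q)+G(\mu)\big].$$
This function is concave in $\mu$. The potential is
$$F_t(x)=\min_{1\le j\le n}\ \max_{\mu:\,z_j\le\Lambda}\Phi_t(\mu;x). \tag{7}$$

Each feasible set is closed and contains a point where $\Phi_t$ is finite, namely a point mass at $(\gamma,i)$ with $i\ne j$. The maxima are attained, because in total variation $\Phi_t$ is upper semicontinuous, the sublevel sets of $\mathrm{KL}(\theta\|q)$ are compact, and the other terms are bounded. Clearly $F_0(0)\le0$.

The *current guess* is the smallest $j$ that attains the minimum in (7). Below, primes mark quantities computed from a second distribution $\mu'$.

**Lemma 1** Let $j$ be the current guess, and let $\mu$ attain the corresponding maximum in (7).

(a) If $z'_j\le\Lambda'$ and $\Phi_t(\mu';x)$ is finite, then $\Phi_t(\mu';x)\le F_t(x)-\Delta(\mu',\mu)$, where
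$$\Delta(\mu',\mu)=\sum_\gamma\frac{\theta'_\gamma}{s_\gamma}\mathrm{KL}(\pi'^\gamma\|\pi^\gamma)+\kappa_t\mathrm{KL}(\theta'\|\theta)+\frac{\kappa_t}{C^2}\sum_{i=1}^n\sum_{k\in\{i-1,i\}}z_i^2(m'_k-m_k)^2 .$$

(b) Either $z_j=\Lambda$, or $z_i\le\Lambda$ for every $i$.

*Proof.* Part (a) follows the proof of the Pythagorean inequality of Csiszár (1975). Let $\mu^\epsilon=(1-\epsilon)\mu+\epsilon\mu'$ with $0<\epsilon<1$. Compare each convex penalty, at $\mu$ and at $\mu'$, with its tangent at $\mu^\epsilon$. The linear terms cancel in the weighted average, and the remainders at $\mu$ are nonnegative. At $\mu'$, the remainders of the two entropy penalties are the first two terms of $\Delta(\mu',\mu^\epsilon)$, and by (6) the remainder of $\kappa_tG$ is at least the third. Since $\mu^\epsilon$ is feasible,
$$\Phi_t(\mu;x)\ge\Phi_t(\mu^\epsilon;x)\ge(1-\epsilon)\Phi_t(\mu;x)+\epsilon\Phi_t(\mu';x)+\epsilon\Delta(\mu',\mu^\epsilon).$$
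Rearrange, divide by $\epsilon$, and let $\epsilon\downarrow0$ using Fatou's lemma. Taking point masses for $\mu'$ also shows that every $\theta_\gamma$ is positive, so that all $\pi^\gamma$ are defined.

For (b), suppose $z_j<\Lambda$. By concavity, $\mu$ is then an unconstrained maximizer. The argument for (a) now applies to every $\mu'$ of finite value, and $\Delta(\mu',\mu)=0$ only if $\mu'=\mu$. The unconstrained maximizer is therefore unique.

Because $j$ attains the minimum in (7), all $n$ constrained maxima equal the unconstrained one. By uniqueness they are all attained at $\mu$, so $\mu$ satisfies every constraint. □

### 3.2 Choice of the Next Test

**Lemma 2** For every $t\ge0$ and every $x$ there is a test point $k$ such that
$$\frac12\sum_{y=\pm1}\exp F_{t+1}(x+y\sigma^k)\le\exp\big(F_t(x)+O((t+1)^{-1/3})\big). \tag{8}$$

*Proof.* Take $j$ and $\mu$ as in Lemma 1. Write $\kappa=\kappa_t$ and $\eta=\kappa^{-1/4}$, so that $\eta^2=(t+1)^{-1/3}$. Let
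$$J_k(y)=F_{t+1}(x+y\sigma^k)-F_t(x).$$
Let $\mu'$ maximize $\Phi_{t+1}(\cdot\,;x+y\sigma^k)$ under the constraint for the same $j$. Since $\kappa_{t+1}\ge\kappa_t$, Lemma 1(a) gives
$$J_k(y)\le ym'_k-d'-\Delta(\mu',\mu). \tag{9}$$
By Pinsker's inequality, any numbers $\varphi_\gamma$ with $|\varphi_\gamma|\le\ell_0$ satisfy
$$\sum_\gamma(\theta'_\gamma-\theta_\gamma)\varphi_\gamma-\kappa\,\mathrm{KL}(\theta'\|\theta)\le\frac{\ell_0^2}{2\kappa}. \tag{10}$$
We derive two bounds from (9).

*A bound for every test.* Let $\tilde\ell_\gamma=s_\gamma^{-1}\tanh(s_\gamma\ell_\gamma)\le\ell_\gamma$. Define $\tilde z_i=\sum_\gamma\tilde\ell_\gamma\mu_{\gamma,i}\le z_i$ and $\tilde m_k=\tilde z\cdot\sigma^k$. The Gibbs variational inequality and $\ln(1+u)\le u$ give
$$\begin{aligned}
y\ell_\gamma\,\pi'^\gamma\!\cdot\sigma^k-s_\gamma^{-1}\mathrm{KL}(\pi'^\gamma\|\pi^\gamma)
&\le s_\gamma^{-1}\ln\big(\cosh(s_\gamma\ell_\gamma)+y(\pi^\gamma\!\cdot\sigma^k)\sinh(s_\gamma\ell_\gamma)\big)\\
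&\le d_\gamma+y\tilde\ell_\gamma\,\pi^\gamma\!\cdot\sigma^k .
\end{aligned}$$
Average this with weights $\theta'_\gamma$, and apply (10) with $\varphi_\gamma=y\tilde\ell_\gamma\,\pi^\gamma\cdot\sigma^k$. The result is
$$J_k(y)\le y\tilde m_k+O(\eta^2). \tag{11}$$

*A bound next to a heavy cell.* Suppose $z_i\ge\eta$ and $k\in\{i-1,i\}$. Then
$$y(m'_k-m_k)-\frac{\kappa\eta^2}{C^2}(m'_k-m_k)^2\le\frac{C^2}{4\kappa\eta^2}=O(\eta^2).$$
Using (10) with $\varphi_\gamma=-d_\gamma$, we obtain from (9)
$$J_k(y)\le ym_k-d+O(\eta^2). \tag{12}$$

It follows that each of the following conditions implies (8):

1. $|\tilde m_k|\le3\eta$. Use (11) and $\cosh3\eta\le e^{9\eta^2/2}$.
2. Bound (12) applies and $|m_k|\le\Lambda$. By (5), $e^{-d}\cosh m_k\le1$.
3. Bound (12) applies and $m_k\tilde m_k\le0$. For each $y$, one of (11) and (12) gives $J_k(y)\le O(\eta^2)$.

We show that some $k$ meets one of them. If $\Lambda<\eta$, then (5) gives condition 1 for every $k$. Assume from now on that $\Lambda\ge\eta$.

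Suppose $z_j=\Lambda$, and put $S=\sum_{i<j}z_i-\sum_{i>j}z_i$. By (5), $|S|\le2\Lambda$. Hence one of $m_{j-1}=S-\Lambda$ and $m_j=S+\Lambda$ lies in $[-\Lambda,\Lambda]$, and condition 2 holds.

Otherwise all $z_i\le\Lambda$, by Lemma 1(b). Since $\tilde m_0\le0\le\tilde m_n$, there is an $i$ with $\tilde m_{i-1}\le0\le\tilde m_i$. If $z_i<\eta$, then $|\tilde m_i|\le2\tilde z_i<2\eta$, which gives condition 1.

If $z_i\ge\eta$, then (12) applies at both $i-1$ and $i$. When $m_{i-1}\ge0$ or $m_i\le0$, condition 3 holds at that point. In the remaining case $m_{i-1}<0<m_i$ and $m_i-m_{i-1}=2z_i\le2\Lambda$, so condition 2 holds at one of the two points. □

Our rule tests at the smallest $k$ that minimizes the left side of (8). It uses only $n$ and $\alpha_0$.

Let $j_t$ be the current guess and $x$ the score after $t$ tests, and put
$$A_t=e^{\ell x_{j_t}},\qquad B_t=\sum_{i\ne j_t}e^{\ell x_i}.$$
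Write $\mathbb E^0$ for expectation when the reports are independent fair signs.

**Lemma 3** For all $t\ge1$, $\ell\in(0,\ell_0]$, $\lambda\in[1/3,1]$ and $a\in\{0,\lambda\}$,
$$\mathbb E^0\big[A_t^aB_t^{1-a}\big]\le n^{1+\rho(\lambda)}\cosh^t(\lambda\ell)\,\exp O(t^{2/3}\ln 2t).$$

*Proof.* Iterating Lemma 2 from $F_0(0)\le0$ gives $\mathbb E^0e^{F_t(x)}\le\exp O(t^{2/3})$. It remains to bound $F_t(x)$ from below.

Let $s=1/(1+\rho(\lambda))$. Round each coordinate of $(\ell,\lambda,s)$ upward to a grid with $t\le2^p\le2t$. The resulting $\gamma\in\Gamma$ satisfies
$$\ln(1/q_\gamma)=O(\ln2t),\qquad |\ell_\gamma-\ell|=O(1/t),\qquad d_\gamma=\ln\cosh\lambda\ell+O(1/t),$$
where the last estimate uses (1).

Let $\nu_i=e^{\ell x_i}/B_t$ for $i\ne j_t$. Let $\pi$ give mass $a$ to $j_t$ and mass $(1-a)\nu_i$ to every other $i$. Since $a\le\lambda_\gamma$, the distribution concentrated on this $\gamma$ with conditional $\pi$ is feasible for $j_t$ in (7).

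The entropy $H$ satisfies $H(\pi)/s\ge H(\pi)\ge(1-a)H(\nu)$. Therefore
$$\ell\,\pi\cdot x+H(\pi)/s\ge a\ln A_t+(1-a)\ln B_t .$$
Using $|x_i|\le t$, $s_\gamma\ge s$ and $\mathrm{KL}(\pi\|\mathrm{unif})=\ln n-H(\pi)$, we get
$$F_t(x)\ge\ln\big(A_t^aB_t^{1-a}\big)-\frac{\ln n}{s}-t\ln\cosh\lambda\ell-O(t^{2/3}\ln2t).$$
Exponentiate and take expectations. □

### 3.3 Stopping Rule

To obtain a guarantee for every target we shift the cells at random, as do Ben-Or and Hassidim (2008). To stop we use the likelihood ratio threshold of Forney (1968), at a level that depends on time.

*Proof of Theorem 1(i).* Draw $U$ uniformly from $\{0,\ldots,n-1\}$, and run the rule on $2n$ cells with target $i^*+U$. A test at $k$ is carried out as a real test at $k-U$, truncated to $[0,n]$. The guess is $j_t-U$.

The shifted target takes each value with probability at most $1/n$. By (4), every event $\mathcal S$ determined by the first $t$ reports satisfies
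$$\mathbb P(\mathcal S,\ \text{guess wrong})\le\frac{\mathbb E^0[B_t\mathbf 1_{\mathcal S}]}{n\cosh^t\ell},\qquad \mathbb P(\mathcal S)\le\frac{\mathbb E^0[(A_t+B_t)\mathbf 1_{\mathcal S}]}{n\cosh^t\ell}.$$

Apply Lemma 3 with $2n$ cells, and recall that $1+\rho(\lambda)\le1/s_0$. For a suitable $r_1(t)=K_1t^{2/3}\ln2t$ and $a\in\{0,\lambda\}$,
$$\frac{\mathbb E^0[A_t^aB_t^{1-a}]}{n\cosh^t\ell}\le\varepsilon_t(\lambda):=n^{\rho(\lambda)}e^{-tE(\lambda)+r_1(t)} .$$

Fix $h>0$. If $A_t\ge e^hB_t$, then $B_t\le e^{-\lambda h}A_t^\lambda B_t^{1-\lambda}$. If $A_t<e^hB_t$, then $A_t\le e^{(1-\lambda)h}A_t^\lambda B_t^{1-\lambda}$. Consequently,
$$\mathbb P(\text{guess wrong})\le\varepsilon_t(\lambda), \tag{13}$$
$$\mathbb P(A_t\ge e^hB_t,\ \text{guess wrong})\le e^{-\lambda h}\varepsilon_t(\lambda), \tag{14}$$
$$\mathbb P(A_t<e^hB_t)\le2e^{(1-\lambda)h}\varepsilon_t(\lambda). \tag{15}$$

Let $\lambda_t$ attain the maximum in (2), and set
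$$h_t=\frac1{\lambda_t}\ln\frac{t(t+1)\varepsilon_t(\lambda_t)}{\delta}=L-X(t)+\frac{r_1(t)+\ln(t(t+1))}{\lambda_t}.$$
Since $\lambda_t\ge1/3$, we have $h_t\le L-X(t)+r(t)$ when $K$ is large enough.

Let $N$ be the first $t\ge1$ at which $h_t\le0$ or $A_t\ge e^{h_t}B_t$, and answer with the current guess. The probability of stopping wrongly at time $t$ is at most $\delta/(t(t+1))$, by (13) if $h_t\le0$ and by (14) otherwise. These bounds sum to $\delta$.

If $h_t\le0$, then $N\le t$ surely, and this covers the case $X(t)\ge L+r(t)$. If $h_t>0$, then (15) gives
$$\mathbb P(N>t)\le\frac{2\delta e^{h_t}}{t(t+1)}\le e^{-X(t)+r(t)}.\qquad\square$$

## 4 LOWER BOUND

In this section constants may depend on $\alpha$. Consider procedures that make $t$ tests and then either name a cell or abstain. For $h\ge0$ and a target uniform on $n$ cells, let $R(n,t,h)$ be the minimum of
$$\mathbb P(\text{abstain})+e^h\,\mathbb P(\text{wrong answer}).$$
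By conditioning on any random seed, it suffices to consider deterministic procedures.

We divide the search into a list decoding stage and a final stage with few candidates. This division is due to Shannon, Gallager, and Berlekamp (1967), and Nakiboğlu and Zheng (2012) extend it to erasures. The use of three candidates goes back to Berlekamp (1964). Here their order matters, because the middle one must be separated from its two neighbors by different tests.

Say that a report has *bias* $u$ for a given target if it is correct for that target with probability $e^u/(2\cosh u)$. Real reports have bias $\ell$. The relative entropy of bias $u$ with respect to bias $\ell$ is
$$D(u)=(u-\ell)\tanh u+\ln\cosh\ell-\ln\cosh u\ge0 .$$
For $\lambda\in[1/3,1]$ write $v=\tanh\lambda\ell$ and $u_\lambda=\ell/(1+\rho(\lambda))$. Substitution of (1) gives
$$\begin{gathered}
D_+:=D(\lambda\ell)=E(\lambda)-(1-\lambda)\ell v,\qquad D_-:=D(-\lambda\ell)=D_++2\ell v,\\
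D(u_\lambda)=E(\lambda)-\rho(\lambda)I(u_\lambda).
\end{gathered}\tag{16}$$

### 4.1 Three Candidates

**Lemma 4** Let $\lambda\in[1/3,1]$ and $h\ge0$. Let $a\ge1$, $k\ge0$ and $0\le t\le2a+3k$ be integers. Then
$$R(3,t,h)\ge\tfrac16\exp\big(-W-(2a\ell v-h)_+-5\ell\sqrt t\big),\qquad W=2(a+k)D_++kD_- .$$

*Proof.* Call the tests at $1$ and $2$ the two *edges*. Every other test has the same correct report for all three cells.

Define a law $\mathbb Q$ for the reports, with biases measured for the middle cell:

- The first $a+k$ reports at each edge have bias $\lambda\ell$. We call this the quota of the edge.
- Once both quotas are complete, further reports at the edge that finished last have bias $-\lambda\ell$. There are at most $k$ of these.
- All other reports have bias $\ell$.

Let $p_i$ be the likelihood of the reports when the target is $i$. Under $\mathbb Q$, the variable $\ln(\mathbb Q/p_i)$ is a sum of conditional relative entropies plus a centered martingale of variance at most $4\ell^2t$. By Chebyshev's inequality, all three martingales end at or below $5\ell\sqrt t$ with probability at least $1-12/25>1/2$.

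For $i=2$, the relative entropies sum to at most $W$.

On each path, choose an edge that completes its quota last or never, and let $o\in\{1,3\}$ be the cell beyond it. Cells $o$ and $2$ disagree at this edge and agree at every other test. The other edge contributes at most $(a+k)D_+$ to the sum for $o$. The chosen edge contributes at most $(a+k)D_-+kD_+$. By (16), the total is at most $W+2a\ell v$.

Hence, on a set of paths of $\mathbb Q$-probability at least $1/2$,
$$\min(p_2,e^hp_o)\ge\mathbb Q(\text{path})\exp\big(-W-(2a\ell v-h)_+-5\ell\sqrt t\big).$$
Abstaining on a path adds at least $p_2/3$ to the risk. Any answer is wrong for $2$ or for $o$, and so adds at least $e^h\min(p_2,p_o)/3$. Both amounts are at least $\min(p_2,e^hp_o)/3$. Summing over the paths proves the lemma. □

### 4.2 Any Number of Candidates

**Lemma 5** There is a constant $K_2$ such that, for $n\ge3$, $t\ge1$ and $h\ge0$,
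$$R(n,t,h)\ge e^{-V(t,h)-K_2\sqrt t},\qquad V(t,h)=\max_{1/3\le\lambda\le1}\{tE(\lambda)-\rho(\lambda)\ln n-(1-\lambda)h\}.$$

*Proof.* The function
$$T(\lambda)=\frac{\ln n}{I(u_\lambda)}+\frac{h}{\ell\tanh\lambda\ell}$$
is continuous and decreasing. Choose $\lambda$ and $k$ as follows.

- If $t\le T(1)$, take $\lambda=1$ and $k=0$.
- If $T(1)<t\le T(1/3)$, solve $T(\lambda)=t$ and take $k=0$.
- If $t>T(1/3)$, take $\lambda=1/3$ and $k=\lceil(t-T(1/3))/3\rceil$.

Write $E$, $\rho$, $u$ and $I$ for $E(\lambda)$, $\rho(\lambda)$, $u_\lambda$ and $I(u_\lambda)$. Note that $I\ge I(u_{1/3})>0$. In all three cases,
$$t\le T(\lambda)+3k,\qquad (T(\lambda)+3k)E\le tE+O(1),\qquad k(2D_++D_-)=3kE. \tag{17}$$
The second relation uses $E(1)=0$, and the third uses (16) at $\lambda=1/3$.

*First stage.* Let $\xi=2\ell\sqrt t+\ln(8(t+1))$. Let $t_0$ be the largest integer in $[0,t]$ with $t_0I\le\ln n-\xi$, or $0$ if there is none.

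After $t_0$ tests the scores take at most $t_0+1$ values. Group cells of equal score into disjoint triples. At most $2(t_0+1)$ cells are left over, and we call this set $\mathcal L$. We claim that
$$\mathbb P(i^*\notin\mathcal L)\ge\tfrac12\exp\big(-t_0D(u)-2\ell\sqrt t\big). \tag{18}$$

If $t_0=0$, the left side is $3\lfloor n/3\rfloor/n\ge1/2$. Otherwise, let $\mathbb P_u$ be the law with a uniform target and reports of bias $u$. By Chebyshev's inequality, the event
$$\mathcal T=\{|x_{i^*}-t_0\tanh u|\le2\sqrt t\}$$
has $\mathbb P_u$-probability at least $3/4$. By (4), with $u$ in place of $\ell$,
$$\mathbb P_u(\mathcal T,\ i^*\in\mathcal L)\le\frac{2(t+1)}n\,e^{t_0I+2\ell\sqrt t}\le\frac14 .$$
On $\mathcal T$, the likelihood ratio $d\mathbb P/d\mathbb P_u$ is at least $\exp(-t_0D(u)-2\ell\sqrt t)$. This proves (18).

*Second stage.* Given the first $t_0$ reports and the triple that contains the target, the target is uniform on that triple. The rest of the procedure is then a search among three ordered cells. Therefore
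$$R(n,t,h)\ge\mathbb P(i^*\notin\mathcal L)\,R(3,t-t_0,h).$$

Take $a=\lceil h/(2\ell v)+\xi/I+1\rceil$, so that $2a\ell v-h=O(\sqrt t)$. Either $t_0=t$ or $t_0>(\ln n-\xi)/I-1$. In both cases (17) gives $t-t_0\le2a+3k$, so Lemma 4 applies. Since $t_0\le(\ln n)/I$, relations (16)–(18) yield
$$\begin{aligned}
-\ln R(n,t,h)&\le\frac{\ln n}{I}(E-\rho I)+\frac h{\ell v}\big(E-(1-\lambda)\ell v\big)+3kE+O(\sqrt t)\\
&\le tE-\rho\ln n-(1-\lambda)h+O(\sqrt t).\qquad\square
\end{aligned}$$

*Proof of Theorem 1(ii).* Interrupt a $\delta$-correct procedure after $t$ tests, and abstain if it has not answered. For every $h\ge0$, Lemma 5 gives
$$\max_{i^*}\mathbb P(N>t)\ge e^{-V(t,h)-K_2\sqrt t}-e^{h-L}. \tag{19}$$

Put $h^*=L-X(t)$. By (2), $tE(\lambda)-\rho(\lambda)\ln n+\lambda h^*\le L$ for every $\lambda$. Hence $V(t,h^*)\le X(t)$.

Let $r'=3(K_2\sqrt t+\ln2)$, and enlarge $K$ so that $r'\le r(t)$. Then $h=h^*-r'$ is nonnegative by hypothesis. Because $1-\lambda\le2/3$, we have $V(t,h)\le X(t)+2r'/3$. The right side of (19) is therefore at least
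$$2e^{-X(t)-r'}-e^{-X(t)-r'}\ge e^{-X(t)-r(t)}.\qquad\square$$

*Proof of Corollary 1.* For the upper bound, minimize (13) over $\lambda$. For the lower bound, use Lemma 5 with $h=0$. □

## 5 NUMERICAL EXAMPLE

Take $\alpha=0.1$, $n=2^\zeta$ and $\delta=2^{-\zeta}$. Suppose that the overrun probability must be at most $2^{-\beta\zeta}$, where $0<\beta\le1$.

The function $X$ is convex with $X(0)=0$, and $r(t)=o(\zeta)$ when $t=O(\zeta)$. Theorem 1 therefore shows that the shortest possible deadline, divided by $\zeta$, converges as $\zeta\to\infty$ to
$$(\ln2)\inf_{1/3\le\lambda<1}\frac{\rho(\lambda)+1-\lambda+\lambda\beta}{E(\lambda)}.$$
Table 1 gives values of this formula. They are limits, not simulation results.

Table 1: Limiting number of tests per level of an error-free binary search.

| $\beta$ | $\downarrow0$ | $1/2$ | $1$ |
|---|---|---|---|
| Deadline$/\zeta$ | 2.67 | 5.05 | 6.17 |

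The first entry agrees with the optimal mean (3). The last is also the limiting cost of a search that never overruns. A single procedure attains all three.

For fixed $n\ge3$ and growing $t$, Corollary 1 gives an error exponent of $E(1/3)\approx0.445$ per test. The Burnashev–Zigangirov bound quoted in Section 2 gives $0.223$ and requires knowledge of $\alpha$.

## 6 CONCLUDING REMARKS

We have found the optimal exponential tradeoff between wrong selection and late termination in stochastic binary search, for independent tests with a common error probability. The test points can be chosen without knowing the deadline, the required accuracy or the exact noise level.

The result has three limits. First, the remainder $r(t)$ has not been optimized, so the bounds are informative for long searches and not for a handful of tests. Second, we count tests and do not bound the work needed to evaluate the potential (7). Third, Assumption (A) excludes unequal type I and type II errors, error probabilities that vary with the resource level, and dependence between successive simulation runs. Those cases are not settled here.
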